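\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\ones}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal N}
\newcommand{\Sam}{\mathsf S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Affine Invariant Rates Beyond Uniformly Convex Prox Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The affine invariant method of d'Aspremont, Guzm\'an and Jaggi has one complexity bound for each exponent of uniform convexity of its prox. We ask whether these bounds, taken together, determine the oracle complexity of smooth minimization over a given body at a given precision. We show that they do not, and we find the quantity that does on every unconditional body whose symmetries permute the coordinates transitively. Up to logarithmic factors in the number $T$ of gradients, the optimal error of both deterministic and randomized methods is $L\gamma_T^2/T$, where $1/\gamma_T$ is the least Banach--Mazur distance between the cube and a $T$-dimensional projection of the body. The best prox bound is the same expression with $\gamma$ replaced by a concave envelope on a log--log scale. Finally, we give a closed formula for all symmetric norms. Two of them have equivalent prox constants for every exponent, and complexities $\eps^{-1/2}$ and $\eps^{-5/8}$ at a common precision~$\eps$.
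\end{abstract}
\maketitle

\section{Introduction}
We study the number of gradients needed to solve
\begin{equation}\label{eq:pb}
\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in Q,
\end{array}
\end{equation}
where $Q\subset\reals^n$ is a known centrally symmetric convex body and $f$ is convex, with
\begin{equation}\label{eq:holder}
\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^{\sigma-1},\qquad x,y\in Q,
\end{equation}
for some $\sigma\in(1,2]$. Our main case is the affine invariant one, where $\|\cdot\|$ is the Minkowski gauge of $Q$. We also allow other norms, always scaled so that $\max_{x\in Q}\|x\|=1$.

For $p\ge2$, d'Aspremont, Guzm\'an and Jaggi \cite{AGJ} define the \emph{constant of variation} $D_{p,Q}$ as the least range of a $p$-uniformly convex prox on $Q$. Up to a constant depending on $p$ and $\sigma$, their method has error
\begin{equation}\label{eq:agj}
\frac{L}{T^{\sigma-1}}\left(\frac{D_{p,Q}}{T}\right)^{\sigma/p}
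\end{equation}
after $T$ gradients. On an $\ell_p$ ball of large dimension, a single exponent nearly matches the lower bounds of \cite{GN}. A general body can look like a cube at one scale and like a ball at another, and the best exponent then changes with $T$. This suggests a question about the whole family of constants. \emph{What does the function $p\mapsto D_{p,Q}$ measure, and does it determine the complexity of \eqref{eq:pb} at each precision?}

Our answer uses one sequence of widths. For the gauge norm, $1/\gamma_d$ is the least Banach--Mazur distance from a $d$-dimensional projection of $Q$ to the cube. Suppose that $Q$ and the norm are invariant under sign changes and under a transitive group of permutations of the coordinates. This covers all symmetric norms (Lorentz, Orlicz, ordered weighted $\ell_1$), their iterated mixed norms, and all shift invariant unconditional norms. We prove that the deterministic and randomized complexities of \eqref{eq:pb} both equal
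\begin{equation}\label{eq:deps}
d(\eps)\triangleq\min\{d\ge1:\ L\gamma_d^\sigma\le\eps\,d^{\sigma-1}\}
\end{equation}
up to powers of $\log(3nL/\eps)$. We also prove, using sign invariance only, that
\[
D_{p,Q}^{1/p}\approx\max_d\ d^{1/p}\gamma_d
\]
up to powers of $\log 2n$. The constants of variation are thus a Legendre transform of the widths on a log--log scale, and they only retain a concave envelope of the true rate. The loss is polynomial on a body as simple as the intersection of a cube with an $\ell_1$ ball.

The widths $\gamma_d$ invert the fat-shattering dimension, whose role in lower bounds is known \cite{SS,GN}. Sridharan \cite[\S10.1.2]{Sri} asked whether this dimension also gives upper bounds for Lipschitz objectives. The closest result is that of Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM}. They bound the Lipschitz complexity using the larger \emph{sequential} fat-shattering dimension, and obtain nearly tight rates for pairs of $\ell_p$ and $\ell_q$ norms and for three infinite dimensional examples. Loginov et al.\ \cite{Log} use Steiner points to settle the Euclidean smooth case on the $\ell_1$ ball, up to logarithms. To our knowledge, the complexity was not known for general symmetric norms. Our main new step is geometric. On any unconditional body, the absence of cube-like projections implies that every point can be estimated from a few sampled coordinates, and only absolute constants are lost in this implication.

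Section~\ref{s:algo} reduces smooth minimization to a localization game, and Section~\ref{s:width} proves the sampling property. Section~\ref{s:bounds} derives the upper and lower complexity bounds. We then estimate the constants of variation in Section~\ref{s:prox} and give explicit formulas in Section~\ref{s:sym}.

\section{Smooth Minimization by Localization}\label{s:algo}
An oracle call at $x\in Q$ returns $f(x)$ and $\nabla f(x)$, and all other computations are free. For $0<\eps\le L$, we write $\N(\eps)$ for the least number of calls with which a deterministic method reaches error $\eps$ on every convex $f$ satisfying \eqref{eq:holder}. We define $\N_{\rm rand}(\eps)$ in the same way for randomized methods and expected error. Throughout, $\Lambda\triangleq\log(3nL/\eps)$. The letter $C$ denotes absolute constants, and $c_\sigma,C_\sigma>0$ depend only on $\sigma$.

We replace the prox by a strategy in the following game.

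\begin{definition}[Localization]
Fix a margin $r>0$. In round $t$, the player proposes $z_t\in Q$ and the adversary returns a \emph{cut}
\[
a_t(x)=r+\ip{g_t}{x-z_t},\qquad \|g_t\|_*\le1.
\]
The player \emph{wins in $M$ rounds} if no $x\in Q$ satisfies $a_t(x)\le0$ for all $t\le M$.
\end{definition}

Algorithm~\ref{alg:level} tests a level $\ell$ using such a strategy. It is a variant of Lan's accelerated level method \cite{Lan} in which a step is taken only when it is short.

\begin{algorithm}[ht]
\caption{Level test.\label{alg:level}}
\begin{algorithmic}[1]
\REQUIRE $y\in Q$, a level $\ell$, a step $\tau\in(0,1]$, an integer $K$, a strategy winning in $M$ rounds with margin $r$.
\WHILE{fewer than $K$ steps and fewer than $M$ cuts have been made}
\STATE Let $z$ be the current proposal of the strategy, and call the oracle at $x=(1-\tau)y+\tau z$.
\STATE Set $P=\{u\in Q: f(x)+\ip{\nabla f(x)}{u-x}\le\ell\}$. Stop if $P$ is empty.
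\IF{some $u\in P$ has $\|u-z\|\le r$}
\STATE \emph{Step.} Replace $y$ by $(1-\tau)y+\tau u$.
\ELSE
\STATE \emph{Cut.} Give the strategy a vector $g$ with $\|g\|_*\le1$ and $\ip{g}{z-u}\ge r$ for all $u\in P$.
\ENDIF
\ENDWHILE
\ENSURE $y$ if $K$ steps were made, and the statement $\min_Qf>\ell$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:level}
If some strategy wins in $M$ rounds with margin $r$, then
\[
\N(\eps)\le CM\Lambda+C\left(1+(3Lr^\sigma/\eps)^{\frac1{\sigma-1}}\right)\Lambda^2 .
\]
\end{proposition}
\begin{proof}
Take $\tau=\min\{1,(\eps/(3Lr^\sigma))^{1/(\sigma-1)}\}$ and $K=\lceil\tau^{-1}\log(3L/\eps)\rceil$. The vector $g$ in a cut exists by separation. Each set $P$ contains $\{u\in Q:f(u)\le\ell\}$, so an empty $P$, or $M$ cuts, certify that $\min_Qf>\ell$. A step to $y_+$ has $\|y_+-x\|\le\tau r$, hence
\[
f(y_+)\le f(x)+\ip{\nabla f(x)}{y_+-x}+L(\tau r)^\sigma\le(1-\tau)f(y)+\tau\ell+\tau\eps/3 .
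\]
If $f(y)\le\ell+L$ initially, then $f(y)\le\ell+2\eps/3$ after $K$ steps.

Let $y_0$ minimize the linearization of $f$ at $0$ over $Q$, with value $\ell_0$. Then $\ell_0\le\min_Qf\le f(y_0)\le\ell_0+L$. We bisect $[\ell_0,\ell_0+L]$, starting every test from $y_0$. The left endpoint always bounds $\min_Qf$ from below, and we always hold a point whose value exceeds the right endpoint by at most $2\eps/3$. After $\lceil\log_2(3L/\eps)\rceil$ tests of at most $M+K$ calls each, this point has error at most $\eps$.
\end{proof}

\section{Affine Invariant Widths}\label{s:width}
We now introduce the quantity that controls the localization game.

\begin{definition}[Cube widths]
For $d\ge1$, let $\gamma_d$ be the largest $\gamma\ge0$ for which there are $g_1,\dots,g_d$ with $\|g_t\|_*\le1$ and
\[
[-\gamma,\gamma]^d\subseteq\{(\ip{g_1}{x},\dots,\ip{g_d}{x}):x\in Q\}.
\]
\end{definition}

This sequence is nonincreasing, with $\gamma_1=1$ and $\gamma_d=0$ for $d>n$. It does not depend on the choice of coordinates.

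We call the problem \emph{unconditional} if, in some basis, $Q$ and $\|\cdot\|$ are invariant under all sign changes. We call it \emph{transitive} if they are also invariant under a group of permutations acting transitively on that basis. In this section the problem is unconditional. We scale the basis so that $\max_{x\in Q}|x_i|=1$, which gives $|g_i|\le1$ whenever $\|g\|_*\le1$. Products, squares and absolute values of vectors are taken coordinatewise. Both $Q$ and the dual unit ball are stable under decreasing the absolute values of coordinates.

\subsection{Choosing the Projection}
We first give a criterion for finding large cubes. Given $x\in Q$ and $\rho>0$, a \emph{witness} is a pair $(g,u)$ with $\|g\|_*\le1$ and $u\in[0,1]^n$ such that $h=|xg|/\rho$ satisfies
\[
\ip{h}{u}=1\quad\mbox{and}\quad\|h\|_2\le1 .
\]
The last step of the next proof follows Elton \cite{Elton} in using the Sauer--Shelah lemma \cite{Sauer}. This lemma says that a subset of $\{\pm1\}^m$ with more than $\sum_{j<d}\binom mj$ elements takes all $2^d$ patterns on some $d$ coordinates.

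\begin{lemma}\label{lem:cube}
Suppose that a random witness for $(x,\rho)$, taking finitely many values, satisfies $\E u_i^2\le1/(2^{18}d)$ for all $i$. Then $\gamma_d\ge\rho/4$.
\end{lemma}
\begin{proof}
Take $m=16d$ independent copies $(g_t,u_t)$, with associated vectors $h_t$, and independent uniform signs $\delta_{ti}$. The vectors $\tilde g_t=\delta_t|g_t|$ lie in the dual unit ball. Let $\chi$ be the projection of $\reals$ onto $[-2,2]$. For $\zeta\in\{\pm1\}^m$, define $x^\zeta\in Q$ by
\[
x_i^\zeta=\frac{|x_i|}2\,\chi\Big(\sum_t\zeta_t\delta_{ti}u_{ti}\Big).
\]
Since $\chi$ is odd, we have $\zeta_t\ip{\tilde g_t}{x^\zeta}=\rho Y_t/2$, where
\[
Y_t=\sum_ih_{ti}\,\chi(u_{ti}+\xi_{ti}),\qquad \xi_{ti}=\zeta_t\delta_{ti}\sum_{t'\ne t}\zeta_{t'}\delta_{t'i}u_{t'i}.
\]
For $u\in[0,1]$, the difference $\chi(u+\xi)-\chi(\xi)$ is nonnegative, and it equals $u$ when $|\xi|\le1$. Therefore
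\[
Y_t\ge1+\sum_ih_{ti}\chi(\xi_{ti})-\sum_ih_{ti}u_{ti}\xi_{ti}^2 .
\]
Each $\xi_{ti}^2$ is independent of $(h_t,u_t)$ and has mean at most $2^{-14}$, so the second sum has mean at most $2^{-14}$. The terms of the first sum carry the independent signs $\delta_{ti}$, and $\|h_t\|_2\le1$, so its second moment is at most $2^{-14}$. It follows that $\E(1-Y_t)_+\le2^{-6}$, and $Y_t<1/2$ has probability at most $1/32$.

Call $t$ bad for $\zeta$ when $Y_t<1/2$. Fix a realization in which the number of bad indices, averaged over $\zeta$, is at most $m/32$. Then at least half of the vectors $\zeta$ have at most $d$ bad indices. There are at most $(16e)^d<2^{5.5d}$ index sets of size at most $d$, so at least $2^{10.5d-1}$ of these vectors share the same bad set. They have at least $2^{9.5d-1}>2^{5.5d}$ distinct restrictions to its complement.

The Sauer--Shelah lemma now gives $d$ indices on which, for every sign pattern, some point of $Q$ has $\ip{\tilde g_t}{\cdot}$ of the prescribed sign and of modulus at least $\rho/4$. The image of $Q$ under these $d$ functionals thus has support function at least $(\rho/4)\|\cdot\|_1$, so it contains $[-\rho/4,\rho/4]^d$.
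\end{proof}

\subsection{Choosing the Sampling Weights}
We now turn to the dual statement. For $h,\pi\ge0$, set
\[
\omega(h,\pi)\triangleq\begin{cases}\min\{h^2/\pi,\,h\}&\mbox{if }\pi\le1,\\ 0&\mbox{if }\pi>1,\end{cases}
\]
with $\omega(h,0)=h$. This function is nondecreasing in $h$ and nonincreasing in $\pi$. For $\lambda\in[0,1]$ it satisfies $\omega(\lambda h,\pi)\le\lambda\omega(h,\pi)$, and also $\omega(\lambda h,\lambda\pi)=\lambda\omega(h,\pi)$ when $\pi\le1$.

\begin{definition}[Sampling property]
A vector $\pi\in\reals_+^n$ \emph{samples $x$ with accuracy $\rho$} if
\begin{equation}\label{eq:samp}
\sum_i\omega(|x_ig_i|/\rho,\,\pi_i)\le1\qquad\mbox{whenever }\|g\|_*\le1 .
\end{equation}
Its \emph{mass} is $\sum_i\pi_i$. Property $\Sam(s,\rho)$ holds if every $x\in Q$ is sampled with accuracy $\rho$ by a vector of mass at most $s$.
\end{definition}

To explain the name, let $q_i=\min\{\pi_i,1\}$. Independently for each $i$, let $\tilde x_i=x_i/q_i$ with probability $q_i$, and $\tilde x_i=0$ otherwise. Write $h=|xg|/\rho$. Bounding the large terms in mean and the small terms in variance gives
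\begin{equation}\label{eq:err}
\E|\ip{g}{\tilde x-x}|\le2\rho\sum_{\pi_i\le1,\ h_i>\pi_i}h_i+\rho\Big(\sum_{0<h_i\le\pi_i\le1}\frac{h_i^2}{\pi_i}\Big)^{1/2}\le3\rho .
\end{equation}
The next result is a change of density in the spirit of Rosenthal \cite{Ros}. Andoni, B\l asiok and Filtser \cite{ABF} use a related sparsification to estimate inner products in symmetric normed spaces that contain no large cubes.

\begin{proposition}\label{prop:samp}
Every unconditional problem satisfies $\Sam(2^{18}d,\rho)$ for all $d\ge1$ and $\rho>4\gamma_d$.
\end{proposition}
\begin{proof}
Fix $x\in Q$ and let $s=2^{18}d$. The witnesses for $(x,\rho)$ form a compact set. By Lemma~\ref{lem:cube}, the convex hull of their vectors $u^2$ misses $\{w:w_i\le1/s\mbox{ for all }i\}$. Strict separation gives $\pi\ge0$ of mass $s$ with $\sum_i\pi_iu_i^2>1$ for every witness. If there are no witnesses, we take any $\pi$ of mass $s$.

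Suppose that \eqref{eq:samp} fails for some $g$. Set $g_i=0$ wherever $\pi_i>1$, then scale $g$ down until the sum equals one. Let $h=|xg|/\rho$ and $u_i=\min\{h_i/\pi_i,1\}$, with $u_i=0$ if $h_i=0$. Then $h_iu_i=\omega(h_i,\pi_i)$, so $\ip{h}{u}=1$.

We have $h_i\le u_i$ for all $i$. Indeed, $h_i=h_iu_i\le1$ if $u_i=1$, and $h_i=\pi_iu_i\le u_i$ otherwise. Hence $\|h\|_2^2\le\ip{h}{u}=1$ and $(g,u)$ is a witness. But $\pi_iu_i\le h_i$ gives $\sum_i\pi_iu_i^2\le1$, a contradiction.
\end{proof}

\subsection{Changing Scales}
We will need the sampling property at all coarser accuracies, in the form
\begin{equation}\label{eq:H}
\Sam(s/m,\,m\rho)\qquad\mbox{for every integer }m\ge1 .
\end{equation}
For transitive problems, one scale implies the others.

\begin{lemma}\label{lem:trans}
If a transitive problem satisfies $\Sam(s,\rho)$ with $4s\le n$, then it satisfies $\Sam(6s/m,12m\rho)$ for every integer $m\ge1$.
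\end{lemma}
\begin{proof}
We start with an averaging principle. Let $B$ be a random set containing each index in the support of $x$ with probability at least $1/2$. Suppose that a random $\pi'$ always samples $x\ones_B$ with accuracy $\rho'$. Then $\pi=4\E\pi'$ samples $x$ with accuracy $4\rho'$. Indeed, for $i$ in the support of $x$, the event $\{i\in B,\ \pi'_i\le\pi_i\}$ has probability at least $1/4$ by Markov's inequality. With $h=|xg|/\rho'$, this gives $\omega(h_i,\pi_i)\le4\E[\ones_{i\in B}\,\omega(h_i,\pi_i')]$. We then sum over $i$ and divide $h$ by four.

Let $x\in Q$, which we may assume nonnegative and nonzero, and let $b=\frac1n\sum_ix_i$. Averaging over the group shows that $b\ones\in Q$. We treat the set $I=\{i:x_i>2mb\}$ and its complement separately.

Take weights of mass at most $s$ that sample $b\ones$ with accuracy $\rho$, and move them by a uniformly random group element. By the averaging principle, the constant weights $4s/n\le1$ sample $b\ones$ with accuracy $4\rho$. For $i\notin I$, multiply both arguments of $\omega$ by $x_i/(2mb)\le1$. We find that the weights $(4s/n)\,x_i/(2mb)$ sample $x\ones_{I^c}$ with accuracy $8m\rho$. Their mass is at most $2s/m$.

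Next, draw independent uniform group elements $\kappa_1,\dots,\kappa_m$. Let $B_l$ be the set of $i\in I$ such that $\kappa_l(i)\notin\kappa_{l'}(I)$ for all $l'\ne l$. Since $|I|\le n/(2m)$, each $i\in I$ lies in $B_l$ with probability at least $1/2$. The permuted vectors $\kappa_l(x\ones_{B_l})$ have disjoint supports and their average lies in $Q$. Apply $\Sam(s,\rho)$ to this average, restrict the weights to each support, and undo the permutations. This gives vectors $\pi^l$, of total mass at most $s$, that sample $x\ones_{B_l}$ with accuracy $m\rho$. Taking $l$ uniformly at random, the averaging principle shows that $x\ones_I$ is sampled with accuracy $4m\rho$ and mass at most $4s/m$.

Finally, use the first weights on $I^c$ and the second ones on $I$. At accuracy $12m\rho$, the sum in \eqref{eq:samp} is at most $8/12+4/12$.
\end{proof}

\section{Complexity of Minimizing H\"older Smooth Functions}\label{s:bounds}
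\subsection{Upper Bounds}
We now turn sampling into a winning strategy. The passage to a random adversary by the minimax theorem, followed by a sum over scales, is adapted from \cite{BGMM}. Sparse samples replace the sequential covers used there.

\begin{proposition}\label{prop:game}
Consider an unconditional problem, and let $s\ge1$ and $\rho>0$. If either $s\ge n$ or \eqref{eq:H} holds, then some strategy wins with margin $r=128\rho$ in $Cs\lambda^3$ rounds, where $\lambda=\log(3n+n/\rho)$.
\end{proposition}
\begin{proof}
One round suffices when $r>2$. Assume $r\le2$, so that all cuts are at most $4$ on $Q$.

If $s\ge n$, we propose the centroid of $\{x\in Q:\ip{g_j}{x-z_j}\le0,\ j<t\}$. Each round multiplies the volume of this set by at most $1-1/e$ \cite{Gru}. If $x^\star$ satisfies all cuts, the set contains $x^\star+\frac r2(Q-x^\star)$. We thus win in $Cn\lambda$ rounds.

Now assume $s<n$ and \eqref{eq:H}. For $m=\lceil s\rceil$ the weights have mass at most one, and $h_i\le\omega(h_i,\pi_i)+\pi_i$ gives $\|x\|\le2m\rho$ on $Q$. Hence $4s\rho\ge1$. Set $s_j=s/2^j$ and $\alpha_j=16\cdot2^j\rho$, and let $J\le C\lambda$ be the least integer with $\alpha_J\ge2$. For $0\le j<J$, we then have $s_j\ge2$. Suppose that the player cannot win in $M$ rounds.

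\emph{A random adversary.} By backward induction, the adversary has a strategy that survives $M$ rounds. Consider a position that is winning for the adversary. For every $z\in Q$, some cut with $a(z)=r$ leads to another such position. By compactness, finitely many of these cuts have maximum larger than $r/2$ on $Q$. The minimax theorem gives a distribution $\mu$ on them such that
\begin{equation}\label{eq:mix}
\E_{a\sim\mu}\,a(x)\ge r/2\qquad\mbox{for all }x\in Q .
\end{equation}
Draw $a_1,\dots,a_M$ successively from these distributions, which we call $\mu_1,\dots,\mu_M$. On every realization, some $x^\star\in Q$ has $a_t(x^\star)\le0$ for all $t$.

\emph{Sparse predictors.} Let $k$ be the least odd integer above $8\log(4M)$. A predictor of level $j<J$ is a $k$-tuple of vectors with entries in $\frac\rho n\mathbb Z\cap[-n,n]$, with at most $8ks_j$ nonzero entries in total. Its prediction $\hat a$ for a cut $a$ is the median of the values of $a$ at these vectors. The number $N_j$ of predictors of level $j$ satisfies $\log N_j\le Cks_j\log(kn/\rho)$.

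Fix one of them and let $p_t=\mu_t\{a:\hat a>\alpha_j\}$. The product $\prod_te^{p_t}\ones\{\hat a_t\le\alpha_j\}$ has mean at most one, because $e^p(1-p)\le1$. By Markov's inequality and a union bound, there is a realization on which all predictors of all levels satisfy
\begin{equation}\label{eq:union}
\hat a_t\le\alpha_j\mbox{ for all }t\quad\Longrightarrow\quad\sum_t\mu_t\{\hat a>\alpha_j\}\le\log(2JN_j).
\end{equation}
We fix this realization and its point $x^\star$.

\emph{One scale.} By \eqref{eq:H}, weights of mass at most $s_j$ sample $x^\star$ with accuracy $2^j\rho$. Raise each weight to at least $1/n$, which keeps the mass below $2s_j$. Draw $k$ independent samples as in \eqref{eq:err} and round them toward zero to the grid. Rounding changes the value of a cut by at most $\rho$. For each cut $a$, a rounded sample thus misses $a(x^\star)$ by more than $\alpha_j$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}\le1/(4M)$. Each of the following statements therefore fails with probability at most $1/4$:
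\begin{enumerate}
\item the samples have at most $8ks_j$ nonzero entries in total;
\item $\hat a_t\le\alpha_j$ for all $t\le M$;
\item $\sum_t\mu_t\{a:|\hat a-a(x^\star)|>\alpha_j\}\le1$.
\end{enumerate}
Some predictor satisfies all three, and \eqref{eq:union} yields
\[
\sum_t\mu_t\{a:a(x^\star)>2\alpha_j\}\le\log(2JN_j)+1 .
\]

\emph{Summing over scales.} Every real $v\le4$ satisfies $v\le2\alpha_0+\sum_{j<J}2\alpha_j\ones\{v>2\alpha_j\}$. Applying this to $a(x^\star)$ and using \eqref{eq:mix}, we get
\[
64\rho M\le32\rho M+32\rho\sum_{j<J}2^j\big(\log(2JN_j)+1\big).
\]
Hence $M\le Cs\lambda k\log(kn/\rho)$. For $M=\lceil As\lambda^3\rceil$ with $A\ge3$, both $k$ and $\log(kn/\rho)$ are at most $C\lambda\log A$. This gives $A\le C\log^2A$, which is false for a large absolute constant $A$.
\end{proof}

If $(s,\rho)$ satisfies the assumptions of Proposition~\ref{prop:game} and $\rho\ge\eps/L$, then Proposition~\ref{prop:level} gives
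\begin{equation}\label{eq:up}
\N(\eps)\le Cs\Lambda^4+C_\sigma(L\rho^\sigma/\eps)^{\frac1{\sigma-1}}\Lambda^2 .
\end{equation}

\subsection{Lower Bounds}
The lower bound holds for every symmetric body. As in \cite{GN}, we smooth a maximum of affine functions. We use random offsets to handle randomized methods, with an argument close to the string guessing of \cite{BGP}. Recall that $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in the $\ell_q$ norm for $1<q\le2$ \cite{BCL}. On $\reals^m$ with $m\ge3$ and $q=1+1/\log m$, it is therefore $1/(e^2\log m)$-strongly convex in the $\ell_1$ norm.

\begin{proposition}\label{prop:low}
Let $m=90(T+1)$. Every randomized method making $T$ calls has expected error at least
\[
\frac{L\gamma_m^\sigma}{240\,(m\log m)^{\sigma-1}}
\]
on some convex $f$ satisfying \eqref{eq:holder}.
\end{proposition}
\begin{proof}
Assume $\gamma=\gamma_m>0$, with associated functionals $g_1,\dots,g_m$. Let $\eta=\gamma/(2m)$ and $q=1+1/\log m$, and define
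\[
F(v)=\max\Big\{\ip{w}{v}-\frac\eta2\|w\|_q^2:\ w\in\reals_+^m,\ \sum_iw_i=1\Big\}.
\]
Then $\max_iv_i-\eta/2\le F(v)\le\max_iv_i$, and $\nabla F(v)$ is the maximizer. Strong convexity gives
\[
\|\nabla F(v)-\nabla F(v')\|_1\le\min\{2,\ (e^2\log m)\|v-v'\|_\infty/\eta\}.
\]
The partial derivatives of $\frac12\|w\|_q^2$ lie in $[0,1]$ on the simplex. So the maximizer is supported on the indices with $v_i\ge\max_jv_j-\eta$, and these coordinates determine $F(v)$ and $\nabla F(v)$.

Draw independent uniform signs $\zeta_i$ and independent integers $k_i\ge0$ with $\Pr(k_i=k)=\frac1m(1-\frac1m)^k$. Set
\[
v_i(x)=\gamma-\eta k_i-\zeta_i\ip{g_i}{x},\qquad f(x)=c\,F(v(x)),\qquad c=\frac L2\Big(\frac{\eta}{e^2\log m}\Big)^{\sigma-1}.
\]
This function satisfies \eqref{eq:holder}. Some $x\in Q$ has $\ip{g_i}{x}=\gamma\zeta_i$ for all $i$, so $\min_Qf\le0$.

Fix the random seed of the method and treat its output $\hat x$ as one more call. We answer a call at $x$ by scanning the triples $(i,\zeta,k)$ in decreasing order of their level $\gamma-\eta k-\zeta\ip{g_i}{x}$. We test whether $(\zeta_i,k_i)=(\zeta,k)$, unless this test was made before or $(\zeta_i,k_i)$ has already been found. The first true triple in the scan has level $\max_iv_i(x)$, and we stop when the level falls more than $\eta$ below it. The outcomes of the tests then determine the answer.

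For fixed $(i,\zeta)$, the values $k$ are tested in increasing order. Given all earlier outcomes, a test thus succeeds with probability at most $1/m$. A scan visits at most $4m$ triples after the first true one. Hence the total number $X$ of successful tests has $\E X\le5(T+1)$. A test with $k\le m$ succeeds with conditional probability at least $\frac1{2m}(1-\frac1m)^m\ge\frac1{8m}$. Hence the number $Y$ of such tests has $\E Y\le40m(T+1)$.

Suppose that $\max_iv_i(\hat x)<\gamma/2$. For each $i$, choose $\zeta$ with $\zeta\ip{g_i}{\hat x}\le0$. The triples $(i,\zeta,k)$ with $k\le m$ have level at least $\gamma/2$, so they have all been tested unless $(\zeta_i,k_i)$ was found. This forces $X+Y/m\ge m$. Since $\E(X+Y/m)\le m/2$, this event has probability at most $1/2$. Outside it, the error is at least $c\gamma/4$. The expected error is thus at least $c\gamma/8$, which exceeds the stated bound.
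\end{proof}

We can now state our main result. Let $\bar\gamma_d\triangleq\max_{j\le d}j\gamma_j/d$, and define $\bar d(\eps)$ by \eqref{eq:deps} with $\bar\gamma$ in place of $\gamma$.

\begin{theorem}\label{th:main}
Every transitive problem satisfies, for all $0<\eps\le L$,
\[
\frac{c_\sigma\,d(\eps)}{\log 2n}-1\ \le\ \N_{\rm rand}(\eps)\ \le\ \N(\eps)\ \le\ C_\sigma\,d(\eps)\log^4\frac{3nL}{\eps}.
\]
The lower bound holds for every symmetric convex body and every norm. The upper bound holds for every unconditional problem if $d(\eps)$ is replaced by $\bar d(\eps)$.
\end{theorem}
\begin{proof}
Let $T=\N_{\rm rand}(\eps)$ and $m=90(T+1)$. Since $\gamma_d$ is nonincreasing, Proposition~\ref{prop:low} gives $d(\eps)\le\lceil240^{1/(\sigma-1)}m\log m\rceil$. Together with $d(\eps)\le n+1$, this proves the lower bound.

For a transitive problem, let $d=d(\eps)$ and $\rho_0=(\eps d^{\sigma-1}/L)^{1/\sigma}\ge\max\{\gamma_d,\eps/L\}$. Proposition~\ref{prop:samp} gives $\Sam(2^{18}d,5\rho_0)$. By Lemma~\ref{lem:trans}, the pair $(s,\rho)=(6\cdot2^{18}d,60\rho_0)$ satisfies either $s\ge n$ or \eqref{eq:H}. The upper bound follows from \eqref{eq:up}.

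For an unconditional problem, let $d=\bar d(\eps)$ and define $\rho_0\ge\bar\gamma_d$ by the same formula. We check \eqref{eq:H} for $(s,\rho)=(2^{19}d,5\rho_0)$. If $m\le d$, then $j=\lceil d/m\rceil$ satisfies $j\le2d/m$ and $\gamma_j\le m\bar\gamma_d$, so Proposition~\ref{prop:samp} applies. If $m>d$, then $m\rho\ge\gamma_1=1$ and the zero weights suffice. We conclude by \eqref{eq:up} again.
\end{proof}

\section{Cube Widths \& Uniformly Convex Prox}\label{s:prox}
Recall from \cite{AGJ} that $D_{p,Q}$ is the infimum of $\sup_Q\Psi$ over subdifferentiable functions $\Psi:Q\to\reals_+$ with $\Psi(0)=0$ and
\[
\Psi(y)\ge\Psi(x)+\ip{\nabla\Psi(x)}{y-x}+\frac1p\|y-x\|^p,\qquad x\in\mathop{\rm int}Q,\ y\in Q .
\]
The same widths determine these constants. The prox we construct is modeled on the lattice renormings of Figiel and Johnson \cite{FJ}.

\begin{theorem}\label{th:prox}
Let $2\le p<\infty$ and $\Gamma_p=\max_dd^{1/p}\gamma_d$. Every unconditional problem satisfies
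\[
p^{-1/p}\,\Gamma_p\le D_{p,Q}^{1/p}\le C\,\Gamma_p\log^22n .
\]
\end{theorem}
\begin{proof}
Take $0<\gamma<\gamma_d$. For each $\zeta\in\{\pm1\}^d$, choose an interior point $x^\zeta$ of $Q$ with $\ip{g_t}{x^\zeta}=\gamma\zeta_t$ for all $t$. For uniform $\zeta$, the martingale $M_t=\E[x^\zeta\mid\zeta_1,\dots,\zeta_t]$ has increments of norm at least $\gamma$. Hence $\E\Psi(M_d)\ge d\gamma^p/p$ for every admissible $\Psi$, which proves the lower bound.

For the upper bound, note that $\Gamma_p\ge1$. We first show that for $x\in Q$, $T\le n$ and $g_1,\dots,g_T$ in the dual unit ball,
\begin{equation}\label{eq:type}
\sum_i|x_i|\Big(\sum_tg_{ti}^2\Big)^{1/2}\le C\,\Gamma_p\,T^{1-1/p}\log2n .
\end{equation}
For $0\le j\le J=\lfloor\log_2T\rfloor$, Proposition~\ref{prop:samp} gives weights $\pi^j$ of mass at most $s_j=2^{18+j}$ that sample $x$ with accuracy $\rho_j=5\Gamma_p2^{-j/p}$. The set $H_j=\{i:\pi_i^j>1\}$ has at most $s_j$ elements. If $\pi\le1$ and $\omega(h,\pi)\le1$, then $h^2\le\omega(h,\pi)$. Therefore $\sum_{i\notin H_j}x_i^2g_{ti}^2\le\rho_j^2$ for each $t$.

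The indices in $H_0$ contribute at most $s_0\sqrt T$ to \eqref{eq:type}. By Cauchy--Schwarz, those in $H_{j+1}\setminus H_j$ contribute at most $\rho_j\sqrt{s_{j+1}T}$. Outside $H_J$, we split the entries $|x_ig_{ti}|$ according to whether they exceed $\rho_J\pi_i^J$. By \eqref{eq:samp}, the large entries contribute at most $\rho_JT$. By Cauchy--Schwarz with weights $\pi^J$, the small ones contribute at most $\rho_J\sqrt{s_JT}$. Since $p\ge2$, each of these $J+3$ terms is at most $C\Gamma_pT^{1-1/p}$, and \eqref{eq:type} follows.

Next, define the unconditional norm
\[
\nu(x)=\sup\Big\{\Big(\sum_t\|u_tx\|^p\Big)^{1/p}:\ \sum_tu_t^2\le\ones\Big\},
\]
where the supremum is over finite families in $\reals^n$. Families of $n$ vectors suffice. Indeed, for fixed nonzero $u_t$, the convex function $\sum_t\lambda_t^{p/2}\|u_tx\|^p$ attains its maximum over $\{\lambda\ge0:\sum_t\lambda_tu_t^2\le\ones\}$ at a vertex. For $x\in Q$, \eqref{eq:type} and Cauchy--Schwarz bound the $T$-th largest of the numbers $\|u_tx\|$ by $C\Gamma_pT^{-1/p}\log2n$. Thus $\nu\le C\Gamma_p\log^{3/2}2n$ on $Q$. Moreover, for $z>0$,
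\begin{equation}\label{eq:super}
v^2+w^2\le z^2\quad\Longrightarrow\quad\nu(v)^p+\|w\|^p\le\nu(z)^p,
\end{equation}
as we see by using the multipliers $u_tv/z$ and $w/z$ in the definition of $\nu(z)$.

Finally, let $l=\log(1+n)$ and $\psi(t)=(|t|+1/n)(1+l^{-1}\log(1+n|t|))$. This function is convex. It lies between $|t|+1/n$ and $2(|t|+1/n)$ on $[-1,1]$, and $\psi''(t)=1/(l(|t|+1/n))$ for $t\ne0$. Apply it coordinatewise to $x,y\in Q$, and set $z=(\psi(x)+\psi(y))/2$ and $v=\psi((x+y)/2)$. Between $x_i$ and $y_i$ we have $|t|+1/n\le2z_i$, so $z-v\ge(x-y)^2/(16lz)$. Hence $v^2+(x-y)^2/(16l)\le z^2$. By \eqref{eq:super} and the convexity of $\nu^p$, the convex function
\[
\Psi(x)=(16l)^{p/2}\big(\nu(\psi(x))^p-\nu(\psi(0))^p\big)
\]
satisfies $\frac12(\Psi(x)+\Psi(y))-\Psi(\frac{x+y}2)\ge\|x-y\|^p$ on $Q$. The subgradient inequality at $x$, applied to the midpoint, shows that $\Psi$ is admissible. Since $\psi(x)\in4Q$ for $x\in Q$, we have $\sup_Q\Psi\le(C\Gamma_p\log^22n)^p$.
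\end{proof}

Up to logarithms, optimizing \eqref{eq:agj} over $p$ therefore gives the error $L\hat\gamma_T^\sigma/T^{\sigma-1}$, where
\[
\hat\gamma_T=\inf_{p\ge2}\,\max_d\ \gamma_d\,(d/T)^{1/p}.
\]
As a function of $\log T$, $\log\hat\gamma_T$ is the least concave majorant of $\log\gamma_T$ with slopes in $[-1/2,0]$. By Theorem~\ref{th:main}, the true rate of a transitive problem is governed by $\gamma_T$ itself.

\section{Explicit Bounds on Problems over Symmetric Balls}\label{s:sym}
Suppose now that $Q$ is invariant under all sign changes and all permutations, and that $\|\cdot\|$ is its gauge. Let $\varphi(l)$ be the norm of a sum of $l$ distinct basis vectors. For $d\le n$, define
\begin{equation}\label{eq:theta}
\theta_d\triangleq\max_{d\le N\le n,\ 1\le l\le N}\ \frac{\varphi(l)}{\varphi(N)}\,\min\Big\{1,\sqrt{\frac N{ld}}\Big\},
\end{equation}
and let $\theta_d=0$ for $d>n$. This sequence is nonincreasing. Define $d_\theta(\eps)$ by \eqref{eq:deps} with $\theta$ in place of $\gamma$.

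\begin{corollary}\label{cor:sym}
For the unit ball of any symmetric norm and all $0<\eps\le L$,
\[
\frac{c_\sigma\,d_\theta(\eps)}{\log2n}-1\le\N_{\rm rand}(\eps)\le\N(\eps)\le C_\sigma\,d_\theta(\eps)\,\Lambda^{2+\frac{2\sigma}{\sigma-1}} .
\]
\end{corollary}
\begin{proof}
Let $s=2^{18}d\le N\le n$ and $l\le N$. Let $A$ be a uniformly random subset of $\{1,\dots,N\}$ of size $l$, and let $c=\min\{1,\sqrt{N/(ls)}\}$. Set
\[
x=\frac{\ones_{\{1,\dots,N\}}}{\varphi(N)},\qquad g=\frac{\varphi(l)}l\ones_A,\qquad u=c\ones_A,\qquad\rho=c\,\frac{\varphi(l)}{\varphi(N)} .
\]
Averaging over permutations of $A$ shows that $\|g\|_*=1$. Here $h=\ones_A/(lc)$, so $(g,u)$ is a witness, and $\E u_i^2\le1/s$. Lemma~\ref{lem:cube} gives $\gamma_d\ge\theta_{2^{18}d}/4$. Hence $d_\theta(\eps)\le C_\sigma d(\eps)$, and the lower bound follows from Theorem~\ref{th:main}.

For the upper bound, sort the coordinates of $x\in Q$ by decreasing modulus. Group them in blocks of ranks $[N,2N)$, where $N$ is a power of two, and give weight $d/N$ to each coordinate of that block. The mass is at most $d\log_22n$, and blocks with $N<d$ do not contribute to \eqref{eq:samp}. In any other block we have $|x_i|\le1/\varphi(N)$, and the $l$-th largest $|g_i|$ is at most $\varphi(l)/l$. We use $\omega\le h$ when $l\le N/d$, and $\omega\le h^2N/d$ otherwise. For $\rho\ge\theta_d$, the $l$-th term of the block is then at most $\theta_d/(l\rho)$.

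Summing shows that $\Sam(d\log_22n,\rho)$ holds for every positive $\rho\ge\theta_d\log_2^22n$. We take $d=d_\theta(\eps)$ and $\rho=(\eps d^{\sigma-1}/L)^{1/\sigma}\log_2^22n$, and conclude by Lemma~\ref{lem:trans} and \eqref{eq:up} as before.
\end{proof}

For the $\ell_p$ ball $\mathcal B_p$, formula \eqref{eq:theta} gives $\theta_d=d^{-1/\max\{p,2\}}$ for $d\le n$, which recovers the known rates. The following example answers the question of the introduction.

\begin{example}\label{ex}
Let $k\ge2$ be an integer, $n=k^3$, $\sigma=2$ and $L=1$. Consider
\[
Q_1=\mathcal B_\infty\cap k\mathcal B_1\qquad\mbox{and}\qquad Q_2=\mathcal B_\infty\cap\sqrt k\,\mathcal B_2,
\]
each with its own gauge. For every $p\ge2$, both $D_{p,Q_1}^{1/p}$ and $D_{p,Q_2}^{1/p}$ are within an absolute constant factor of $k^{1/p}$. At precision $\eps=k^{-4}$, the complexity is $\eps^{-1/2}$ on $Q_1$ and $\eps^{-5/8}$ on $Q_2$, up to powers of $\log k$.
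\end{example}
\begin{proof}
Both bodies have $\gamma_k=1$, so $D_{p,Q_i}\ge k/p$. The gauge of $Q_2$ is at most $\|\cdot\|_2$, and the prox $\frac12\|x\|_2^2$ gives $D_{2,Q_2}\le k/2$. The squared gauge of $Q_1$ is at most $\|\cdot\|_2^2+\|\cdot\|_1^2/k^2$. The prox
\[
\frac12\|x\|_2^2+\frac{e^2\log n}{2k^2}\|x\|_q^2,\qquad q=1+1/\log n,
\]
then gives $D_{2,Q_1}\le k/2+4\log n\le Ck$. Since both bodies have diameter two, $D_{p,Q_i}\le2^pD_{2,Q_i}$, which proves the first claim.

We have $\varphi(l)=\max\{1,l/k\}$ for $Q_1$ and $\varphi(l)=\max\{1,\sqrt{l/k}\}$ for $Q_2$. In both cases $\theta_d=1$ for $d\le k$. For $k\le d\le n$, treating $l\le k$ and $l>k$ separately in \eqref{eq:theta} gives
\[
\theta_d=\max\{k/d,\ 1/\sqrt d\}\ \mbox{ for }Q_1,\qquad\theta_d=\sqrt{k/d}\ \mbox{ for }Q_2 .
\]
Thus $d_\theta(k^{-4})$ equals $k^2$ for $Q_1$ and $\lceil k^{5/2}\rceil$ for $Q_2$, and Corollary~\ref{cor:sym} applies.
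\end{proof}

On $Q_1$, the optimal error passes through three regimes, up to logarithms. It is $1/T$ for $T\le k$, then $k^2/T^3$ for $k\le T\le k^2$, and then $1/T^2$ until $T$ approaches the dimension. No choice of exponent and prox in \eqref{eq:agj} improves on the order $\min\{1/T,k/T^2\}$.

\section{Conclusion}
On transitive bodies, the complexity of smooth minimization at every precision is determined, up to logarithms, by how close the projections of the feasible set come to a cube. In particular, randomization saves at most logarithmic factors there. The constants of variation encode only the concave envelope of this information, so two bodies can share them and still have polynomially different complexities.

These results have three limitations. First, the strategy of Proposition~\ref{prop:game} comes from a minimax argument, and we do not bound its arithmetic cost. Second, our logarithms involve the dimension, and we have not optimized their powers. Third, for unconditional bodies that are not transitive, Theorem~\ref{th:main} places the complexity between $d(\eps)$ and $\bar d(\eps)$. These agree when $d\gamma_d$ is nondecreasing up to $d(\eps)$, but they can differ, for instance on the product of a low dimensional cube with a Euclidean ball. We do not know whether $d(\eps)$ is the right answer for every unconditional body.

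\end{document}
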